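\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\stm}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{On the scaling limit of directed polymers and interfaces\\ in long-range disorder with heavy-tailed columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove scaling limits for the free energy of elastic manifolds of dimension $D\le3$, at any fixed temperature $T\ge0$. Heights are continuous and the elasticity is harmonic. The columns are independent, and each carries a Gaussian potential with Hurst exponent $0<H<1$ at large distances, multiplied by a random amplitude of tail index $\mu$. Let $\mu_c=2$ for $D=1,2$ and $\mu_c=6/(3-H)$ for $D=3$. When $\mu>\mu_c$, the limit depends neither on the temperature nor on the microscopic covariance or the amplitude law. This covers purely Gaussian disorder, and in particular the harmonic random-field interface. For the directed polymer ($D=1$) with $\mu<2$ we obtain a second family of limits, with a power-law tail of index $\alpha=\mu(2-H)/2$ that we compute. For $D=3$ the limit is $\alpha$-stable when $2<\mu<\mu_c$. In the marginal case $\mu=\mu_c$ it is the convolution of a stable law with the limit found for $\mu>\mu_c$.
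\end{abstract}

\maketitle

The Tracy-Widom distribution governs both the top eigenvalue of a large random matrix \cite{TW} and the ground state energy of the solvable directed polymers \cite{Joh}. In both problems it gives way to other laws when the disorder is strong enough. For matrices with power-law entries, Biroli, Bouchaud and Potters \cite{BBP} predicted a collective regime, a regime ruled by a few extreme entries, and a marginal case that mixes the two. This picture has been proved \cite{ABP,LY,Dia}. For polymers, the same authors argued, following Zhang \cite{Zhang}, that power-law disorder produces Flory exponents and new limiting distributions (see also \cite{GLBR}). Guided by the correspondence of \cite{BBAP}, they also proposed to study polymers in which the power-law variable is shared by a whole column. Flory exponents are likewise expected when the disorder has long-range correlations, as it does for random-field interfaces \cite{GM,Fisher,MHKZ}. In these problems no exact solution is available, and the first question is whether a limiting distribution exists at all.

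With {\sc iid} heavy-tailed weights, limits are known when a few large weights carry the whole energy \cite{HM,BT}. There are also limit theorems in which the disorder strength vanishes with the size \cite{DZ,CR}, and growth estimates at the critical tail \cite{GGN,BSV}. The results closest to ours concern long-range Gaussian disorder at zero temperature. Dembin, Elboim and Peled \cite{DEP} established the Flory exponents for fractional Brownian potentials in dimensions $D\le3$. Otto, Palmieri and Wagner \cite{OPW} proved tightness of the optimal curve in a Brownian potential. (The limit of infinite transverse dimension is studied in \cite{BK}.) To our knowledge, convergence has remained open. The difficulty is that small scales may contribute much more to the mean energy than the size of its fluctuations. One must show that this contribution is deterministic to high accuracy, although the manifold chooses where to collect it.

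In this letter we prove convergence for long-range Gaussian disorder, with or without power-law column amplitudes. Above a critical tail index $\mu_c$ we find one universal limit for each dimension and each $0<H<1$. For the polymer below $\mu_c$ we find a family of heavy-tailed limits. For $D=3$ we find the three regimes of the matrix problem. No small parameter is needed. The main observation is that the disorder, {\it seen from the manifold}, has a log-concave density with respect to its original Gaussian law. It follows that the centred free energy is a Lipschitz function of the disorder, and of the elastic Green function in Hilbert-Schmidt norm. Short-range {\sc iid} disorder is not covered, for a reason given at the end.

We first define the model. Fix $D\in\{1,2,3\}$, $d\ge1$, $H\in(0,1)$ and $T\ge0$. The columns are indexed by $\Lambda=\{1,\dots,N-1\}^D$. The manifold crosses column $v$ at height $\phi_v\in\R^d$, with $\phi=0$ outside $\Lambda$, and has energy
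\be
\mathcal H(\phi)=\frac12\sum_{v\sim w}|\phi_v-\phi_w|^2-\sum_{v\in\Lambda}\sigma_vZ_v(\phi_v).
\ee
The amplitudes $\sigma_v\ge0$ are {\sc iid}. The $Z_v$ are independent of them and of each other. They are copies of a continuous centred Gaussian field $Z$ on $\R^d$, with stationary increments and $Z(0)=0$. We assume that its variogram $\gamma(x)=\E Z(x)^2$ satisfies
\be
\gamma(x)\sim|x|^{2H}\quad(|x|\to\infty),\qquad \gamma(x)=O(|x|^{\epsilon_0})\quad(x\to0)
\ee
for some $\epsilon_0>0$. Brownian $Z$, with $d=1$, describes an interface that collects all the random fields lying below it. At $T=0$ we put $F_N=-\min\mathcal H$. At $T>0$, $F_N$ is $T$ times the logarithm of the partition function, normalised by that of the pure system. Throughout,
\[
p=\frac2{2-H}\in(1,2),\qquad\text{so that}\quad pH=2(p-1).
\]
The letter $K$ denotes constants that depend only on the parameters and laws of the model, and $\sd$ is the standard deviation.

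We need some standard facts about $Z$. Let $\BB$ be the separable Banach space of continuous functions with $U(x)=o(|x|)$ at infinity, normed by $\|U\|=\sup_x|U(x)|/(1+|x|)$. Let $B$ be the fractional Brownian field, with variogram $|x|^{2H}$. Dudley's entropy bound and Gaussian concentration \cite{LT}, applied on dyadic balls, give
\be\label{Z1}
r^{-H}Z(r\,\cdot)\to B\ \text{ in law in $\BB$ as }r\to\infty,\qquad
\E\sup_x\big(|Z(x)|-f|x|\big)\le K\big(1+f^{-H/(1-H)}\big)\quad(f>0).
\ee
Fix a smooth even probability density $\rho$ supported in the unit ball. Let $\rho_r$ be its dilation to radius $r$, and $Z^r=Z*\rho_r$. Differentiating the kernel gives
\be\label{Z2}
\E|\nabla^jZ^r(0)|^2\le Kr^{2H-2j}\qquad(r\ge1,\ j=0,1,2).
\ee
The field $Z^r-Z^r(0)$ is an average of copies of $Z$. So its variogram is at most $\gamma$, and it obeys the second bound in (\ref{Z1}).

Before letting $N$ grow, we study an auxiliary question: how much does the free energy of a finite system change when its disorder or its elasticity is modified? Let $V(\phi)=\sum_vV_v(\phi_v)$ with $V_v\in\BB$. Let $C$ be a positive semidefinite $\Lambda\times\Lambda$ matrix, acting identically on the $d$ coordinates. Put
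\be
F(V,C)=T\log\int\exp\Big(\frac{V(C^{1/2}y)-|y|^2/2}{T}\Big)\frac{dy}{(2\pi T)^{d|\Lambda|/2}},
\ee
and $F(V,C)=\max_y[V(C^{1/2}y)-|y|^2/2]$ at $T=0$. We write $\langle\cdot\rangle$ for the Gibbs average of $\phi=C^{1/2}y$. Our model has $V_v=\sigma_vZ_v$ and $C=C_N$, the inverse of the Dirichlet lattice Laplacian.

The function $F$ is jointly continuous in $(V,C,T)$. It is $O(1+\|V\|^2)$, locally uniformly in $C$ and $T$. It therefore suffices to prove the moment bounds below for $T>0$ and invertible $C$.

Call $(V,W)$ a {\it stationary pair} if the $(V_v,W_v)$ are independent over $v$, continuous, centred and jointly Gaussian, $V_v\in\BB$, and the law of $\big(V_v(x+\cdot)-V_v(x),\,W_v(x+\cdot)\big)$ does not depend on $x$. The field $W_v$ may be vector valued, and may be a function of $V_v$.

\stm{Lemma 1}{Let $(V,W)$ be a stationary pair, $T>0$ and $C$ invertible. Draw the disorder, draw $\phi$ from the Gibbs measure of $V$, and put $X=(W_v(\phi_v))_v$. Then $X$ has a log-concave density with respect to the Gaussian law of $W(0)=(W_v(0))_v$. If $\Gamma$ is the covariance matrix of $W(0)$, every polynomial $f$ satisfies
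\be\label{BL}
\Var f(X)\le\E\big[\nabla f(X)\cdot\Gamma\,\nabla f(X)\big].
\ee}

The proof joins two familiar facts. One is the statistical tilt symmetry of harmonic manifolds \cite{SVBO}, which is also central in \cite{DEP}. The other is that prescribing the position of a maximum is a convex constraint on the function being maximised.

\medskip
\pf The Gibbs density at $\phi$ equals $\exp[-\Psi(V(\phi+\cdot)-V(\phi),\phi)]$, where
\[
\Psi(U,\phi)=\log\int\exp\Big(\frac{U(y)-\frac12y\cdot C^{-1}y-\phi\cdot C^{-1}y}{T}\Big)dy .
\]
The exponent is affine in $(U,\phi)$, so $\Psi$ is {\it jointly} convex. For each fixed $\phi$, translate column $v$ by $\phi_v$. By independence and stationarity, for bounded measurable $f$,
\[
\E f(X)=\int d\phi\ \E\big[f(W(0))\,e^{-\Psi(U,\phi)}\big],\qquad U=V-V(0).
\]
Gaussian regression gives $U=PW(0)+U'$, with $P$ linear and $U'$ independent of $W(0)$. The density in question is thus
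\[
w\mapsto\int d\phi\ \E\,e^{-\Psi(Pw+U',\phi)} .
\]
Expand $U'=\sum_j\zeta_ju_j$ with independent standard Gaussians $\zeta_j$, the series converging almost surely in $\BB$ \cite{LT}. Pr\'ekopa's theorem states that marginals of log-concave functions are log-concave \cite{Pre}. It shows that the expectation is log-concave in $(w,\phi)$ when $U'$ is replaced by a partial sum. Restricting the integral in $\Psi$ to the unit ball bounds $e^{-\Psi(U,\phi)}$ by $c\,e^{c\|U\|}$, with $c$ independent of $U$. The partial sums are conditional expectations of $U'$, so Fernique's theorem gives uniform integrability, and log-concavity passes to the limit. A second use of Pr\'ekopa's theorem integrates out $\phi$.

Finally, a probability measure with a log-concave density relative to a Gaussian measure satisfies the Poincar\'e inequality of that Gaussian \cite{BL}. This is (\ref{BL}). \epf

\stm{Proposition 2}{(a) For a stationary pair with real-valued $W_v\in\BB$,
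\be\label{A}
\Var\big[F(V+W,C)-F(V,C)\big]\le\sum_v\E W_v(0)^2 .
\ee
(b) Let $V_v=\sigma_vZ_v^{r_v}$, with deterministic $\sigma_v$ and $r_v>0$. Put $\kappa_v=\E|\nabla V_v(0)|^2$ and $\kappa'_v=\E(\Delta V_v(0))^2$. For positive semidefinite $C,C'$ and $M=C-C'$,
\be\label{B}
\sd\big[F(V,C)-F(V,C')\big]\le\Big(\sum_{v,w}\kappa_v\kappa_wM_{vw}^2\Big)^{1/2}+\frac T2\Big(\sum_v\kappa'_vM_{vv}^2\Big)^{1/2}.
\ee}

\pf In both parts we interpolate linearly. By Minkowski's inequality it suffices to bound the standard deviation of the derivative. This derivative is a Gibbs average $\langle f(X)\rangle$, whose variance is at most $\Var f(X)$.

For (a), $\partial_tF(V+tW,C)=\langle\sum_vW_v(\phi_v)\rangle$. Apply (\ref{BL}) to the stationary pair $(V+tW,W)$.

For (b), Gaussian integration by parts gives, as in Polchinski's equation \cite{Pol},
\[
\partial_tF(V,C'+tM)=\Big\langle\frac12\sum_{v,w}M_{vw}X_v\cdot X_w+\frac T2\sum_vM_{vv}\,\Delta V_v(\phi_v)\Big\rangle,\qquad X_v=\nabla V_v(\phi_v).
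\]
Apply Lemma 1 with $W_v=(\nabla V_v,\Delta V_v)$. The second sum is linear, and yields the second term of (\ref{B}). The first has variance at most $\sum_v\kappa_v\E|(MX)_v|^2$. The law of $V-V(0)$ is invariant under $\phi\mapsto-\phi$, so $\E X=0$. Hence (\ref{BL}) also gives $\E|(MX)_v|^2\le\sum_wM_{vw}^2\kappa_w$. \epf

The right side of (\ref{A}) does not involve $V$. Ordinary Gaussian concentration gives such a bound only for an independent $W$ and conditionally on $V$, which leaves the conditional mean uncontrolled.

In the rest of the auxiliary problem the amplitudes are deterministic, and each $V_v$ is $\sigma_vZ_v$ or $\sigma_vZ_v^{r_v}$. Add a force $J\in(\R^d)^\Lambda$. Completing the square gives
\be\label{shear}
\Phi(J):=F(V+J\cdot\phi,C)-F(V,C)=\tfrac12J\cdot CJ+F\big(V(CJ+\cdot),C\big)-F(V,C).
\ee
The last difference has mean zero, by stationarity of increments. Applying (\ref{A}) with $W=V(CJ+\cdot)-V$, we obtain
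\be\label{Phi}
\E\Phi(J)=\tfrac12J\cdot CJ,\qquad\Var\Phi(J)\le\sum_w\sigma_w^2\,\gamma\big((CJ)_w\big).
\ee
These two relations control the effect of individual columns.

\stm{Lemma 3}{Let $G\ge\max(1,C_{vv})$ and $\iota_v=\sigma_v^pG^{p-1}$. Replacing $\sigma_v$ by $0$ lowers $\E F(V,C)$ by an amount between $0$ and $K(1+\iota_v)$.}

\pf The change of $F$ is $T\log\langle e^{V_v(\phi_v)/T}\rangle$, where $\langle\cdot\rangle$ refers to the system with $\sigma_v=0$. Its mean is nonnegative by Jensen's inequality. The point $x_0=\langle\phi_v\rangle$ is independent of $V_v$. So by (\ref{Z1}), for any $f>0$ and all $x$,
\[
V_v(x)\le V_v(x_0)+f|x-x_0|_\infty+Y_f,\qquad\E V_v(x_0)=0,\qquad\E Y_f\le K\sigma_v\big(1+(f/\sigma_v)^{-H/(1-H)}\big).
\]
Let $J$ run over the $2d$ forces $\pm f$ acting on one coordinate of $\phi_v$. Each $\Phi(J)-J\cdot\langle\phi\rangle$ is nonnegative, and the linear terms cancel in the sum over $J$. Hence
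\[
T\log\big\langle e^{f|\phi_v-x_0|_\infty/T}\big\rangle\le T\log(2d)+\sum_J\Phi(J).
\]
By (\ref{Phi}) the mean of the right side is at most $K+df^2G$. Choose $f$ so that $f^2G=\iota_v$. Then $\E Y_f\le K(\sigma_v+\iota_v)\le K(1+\iota_v)$. \epf

\stm{Lemma 4}{Consider a sequence of systems with $k$ marked columns, a height scale $\ell'$ and an energy scale $\Theta'\to\infty$. Suppose that, for some $g>0$ and each fixed force $J$ on the marked columns, $\Phi(\Theta'J/\ell')/\Theta'\to g|J|^2/2$ in probability. Add an independent potential $\Theta'U_n(x)$, where $x\in\R^{dk}$ lists the marked heights divided by $\ell'$, and $U_n$ converges in law in $\BB$. Then $F$ increases by
\[
\Theta'\Big[\max_x\big(U_n(x)-|x|^2/2g\big)+o_{\PP}(1)\Big].
\]}

\pf We may assume that $U_n\to U$ deterministically, and use units in which $\ell'=\Theta'=1$ and $T\to0$. Let $x_*$ maximise $U(x)-|x|^2/2g$, with value $y_*$.

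Recall that $|x|^2/2g=\sup_J(J\cdot x-g|J|^2/2)$ and that $U$ is sublinear. Given $\epsilon>0$, there is therefore a finite set of forces such that
\[
U_n(x)\le y_*+\epsilon+\max_J\big(J\cdot x-g|J|^2/2\big)
\]
for all $x$ and all large $n$. The increase of $F$ is then at most $y_*+\epsilon+\max_J(\Phi(J)-g|J|^2/2)+o(1)$.

For the lower bound, apply the force $J=x_*/g$. By the convergence of $\Phi$ and the exponential Chebyshev inequality, $x$ concentrates at $x_*$ under the tilted Gibbs measure. At $T=0$ the same holds for the maximiser, by convexity of $\Phi$. Restricting to a small neighbourhood of $x_*$, the increase is at least $\Phi(J)+U(x_*)-J\cdot x_*-o_{\PP}(1)=y_*-o_{\PP}(1)$. \epf

We now return to the large $N$ limit. Put $\mu_c=2$ for $D=1,2$ and $\mu_c=6/(3-H)$ for $D=3$; note that $\mu_c<2p$. We treat two regimes together. Each comes with an amplitude scale $b$ and a measure $m$ on $[0,1]^D$.
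\begin{itemize}
\item[(G)] $D\le3$, $\E\sigma^2=1$, and $\PP(\sigma>s)=O(s^{-\mu})$ for some $\mu>\mu_c$. Here $b=N^{D/2}$ and $m$ is Lebesgue measure. This includes $\sigma\equiv1$.
\item[(S)] $D=1$ and $\PP(\sigma>s)\sim s^{-\mu}$ with $0<\mu<2$. Here $b=N^{1/\mu}$ and $m=\sum_ia_i^2\delta_{u_i}$, where $(u_i,a_i)$ is a Poisson process of intensity $du\,\mu a^{-1-\mu}da$.
\end{itemize}
In both cases $m_N=b^{-2}\sum_v\sigma_v^2\delta_{v/N}$ converges in law to $m$ for the weak topology. We write $|m_N|$ for its mass. The height scale $\ell$ and energy scale $\Theta$ are given by the Flory balance:
\be\label{Flory}
\Theta=N^{D-2}\ell^2=b\,\ell^H,\qquad\text{that is,}\qquad\ell=(bN^{2-D})^{p/2},\quad\Theta=b^pN^{(2-D)(p-1)}.
\ee
For continuous $h:[0,1]^D\to\R^d$, let $F_N(h)$ be $F_N$ with $Z_v$ replaced by $Z_v(\ell h(v/N)+\cdot)$. This is the effective potential of the functional renormalisation group \cite{BBM}. By (\ref{shear}) it encodes the response to forces. For $D=1$ and affine $h$ it gives, up to a deterministic term, the polymer with arbitrary endpoints.

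The limit is built as follows. Given $m$, let $\cU^\delta(f)$, for $\delta\ge0$ and continuous $f$, be the centred Gaussian family with
\[
\E\big[\cU^\delta(f)\,\cU^{\delta'}(f')\mid m\big]=\int\E\big[B^\delta(f(u))B^{\delta'}(f'(u))\big]\,m(du),
\]
where $B^\delta=B*\rho_\delta$ and $B^0=B$. Let $\psi_k(u)=2^{D/2}\prod_i\sin(\pi k_iu_i)$. For small $\delta>0$ consider the finite-dimensional problem
\be
\cF^\delta(h)=\max\Big\{\cU^\delta(h+f)-\frac12\int|\nabla f|^2\ :\ f=\sum_{|k|\le\delta^{-4}}y_k\psi_k,\ \ y_k\in\R^d\Big\}.
\ee

\stm{Theorem 5}{Assume (G) or (S). There are constants $c^\delta$ and $c_N$ with the following properties.

(i) For each $h$, $\cF^\delta(h)-c^\delta$ converges in probability as $\delta\to0$, to a limit $\cF(h)$.

(ii) $(F_N(h)-c_N)/\Theta\to\cF(h)$ in the sense of finite-dimensional distributions. The limit depends only on $D,d,H$ and, in case (S), on $\mu$.

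(iii) Let $\phi$ be drawn from the Gibbs measure, or be a ground state if $T=0$. Jointly with (ii), the Fourier coefficients $N^{-D}\ell^{-1}\sum_v\phi_v\psi_k(v/N)$ converge in law. For $D=1$, the interpolated path $u\mapsto\phi_{Nu}/\ell$ converges in law for the uniform topology.

(iv) Neither $\cF(0)$ nor any limiting Fourier coefficient is constant, and the field $\cF$ is not Gaussian.}

We begin the proof by comparing the model with a truncated one. The lattice Laplacian has eigenvectors $\psi_k(v/N)$ and eigenvalues $\lambda_k=4\sum_i\sin^2(\pi k_i/2N)\ge4|k|^2/N^2$. Let $C_N^\delta$ be the part of $C_N$ with $|k|\le\delta^{-4}$. Let $F_N^\delta(h)$ be $F_N(h)$ with $C_N$ replaced by $C_N^\delta$ and each $Z_v$ by $Z_v^{\delta\ell}$.

In the units (\ref{Flory}), this is a problem in a fixed number of variables $y_k$. Its temperature is $T/\Theta\to0$ and its stiffnesses are $N^2\lambda_k\to\pi^2|k|^2$. Given the amplitudes, its potential is Gaussian, with a covariance that converges to that of $\cU^\delta$ when $m_N\to m$. Its variogram is at most a $\delta$-dependent multiple of $|m_N|\min(|y|^2,|y|^{2H})$, so it is tight in $\BB$. By continuity of $F$,
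\be\label{finite}
F_N^\delta(h)/\Theta\to\cF^\delta(h),\qquad\Theta^{-1}\sum_v\sigma_vZ_v(\ell h(v/N))\to\cU^0(h)
\ee
in law, jointly for finitely many $\delta$ and $h$.

To measure errors modulo constants, put $\tn X=\inf_c\E\min(|X-c|,1)$. The central claim is
\be\label{key}
\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \tn{(F_N-F_N^\delta)/\Theta}=0 .
\ee
Below, $M=C_N-C_N^\delta$, and $\iota_v=\sigma_v^pG^{p-1}$ with $G=1+\max_v(C_N)_{vv}$. Thus $G$ is of order $N$, $\log N$, $1$ for $D=1,2,3$. We have $0\le M_{vv}\le G=o(\ell^2)$ and $N^D=o(\Theta^2)$.

{\it Consider first case (G).} We show that, for fixed $\delta$ and any {\sc iid} amplitudes with $\E\sigma^2\le1$, whose law may depend on $N$,
\be\label{star}
\Var(F_N-F_N^\delta)\le K\delta^{2H}\Theta^2+K\sum_v\E\iota_v^2+o(\Theta^2).
\ee
The Efron-Stein inequality \cite{ES} bounds the variance of a function of independent variables by the sum of its mean square changes when one variable is set to zero. With Lemma 3, it bounds the variance of $\E[F_N-F_N^\delta\mid\sigma]$ by $K\sum_v\E(1+\iota_v^2)$.

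It remains to bound the mean conditional variance. We smooth each column on its own scale,
\[
r_v=\max\big(\delta\ell,\ (\sigma_vG)^{p/2}\big).
\]
Pass from $F_N$ to $F_N^\delta$ in three moves: replace $Z_v$ by $Z_v^{r_v}$, then $C_N$ by $C_N^\delta$, then $Z_v^{r_v}$ by $Z_v^{\delta\ell}$. By (\ref{A}) and (\ref{Z2}), the first and third moves have conditional variance at most
\[
K\sum_v\sigma_v^2r_v^{2H}\le K(\delta\ell)^{2H}\sum_v\sigma_v^2+K\sum_v\iota_v^2 .
\]
For the second move use (\ref{B}), with $\kappa_v\le K\sigma_v^2r_v^{2H-2}$ and $\kappa'_v\le K\sigma_v^2(\delta\ell)^{2H-4}$. The choice of $r_v$ gives $\kappa_vG\le K\iota_v$, so the terms $v=w$ contribute at most $K\sum_v\iota_v^2$. The terms $v\ne w$ have mean at most
\[
K(\delta\ell)^{4H-4}\sum_{|k|>\delta^{-4}}\lambda_k^{-2}\le K(\delta\ell)^{4H-4}N^4\delta^{4(4-D)}\le K\delta^{4H}\Theta^2,
\]
because $N^2\ell^{2H-2}=\Theta$. This is where $D<4$ is needed. The square of the thermal term has mean at most $K\delta^{2H-4}(G/\ell^2)^2\Theta^2=o(\Theta^2)$. This proves (\ref{star}).

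Now define $s$ by $s^pG^{p-1}=\Theta$. From (\ref{Flory}), $s=N^{D/\mu_c+o(1)}$. With probability tending to one no amplitude exceeds $s$, so we may replace $\sigma$ by $\sigma1_{\sigma\le s}$. For $\mu_c<\mu'<\min(\mu,2p)$ we then have
\[
\sum_v\E\iota_v^2=N^D\Theta^2\,\E\big[(\sigma/s)^{2p}1_{\sigma\le s}\big]\le KN^Ds^{-\mu'}\Theta^2=o(\Theta^2),
\]
and (\ref{key}) follows.

{\it Consider next case (S).} Here the largest columns survive in the limit. Put $X(\sigma)=(F_N-F_N^\delta)/\Theta$ and $c(\sigma)=\E[X(\sigma)\mid\sigma]$. Make the same moves with $r_v=\delta\ell$ for all $v$. Since $\max_{v,w}|M_{vw}|\le KN\delta^4$ and $Nb^2\ell^{2H-2}=\Theta$, Proposition 2 gives
\be\label{cond}
\sd\big(X(\sigma)\mid\sigma\big)\le\big(K\delta^H+o(1)\big)(1+|m_N|).
\ee
We must show that $c(\sigma)$ is nearly constant. Mark the columns with $\sigma_v>\eta b$, and let $\sigma^\eta$ be the amplitudes with the marked ones set to zero. Now $\iota_v\le K\Theta(\sigma_v/b)^p$, so Lemma 3 and the Efron-Stein inequality give, uniformly in $\delta$,
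\be\label{small}
\Var c(\sigma^\eta)\le K\eta^{2p-\mu}+o(1).
\ee

To restore the marked columns, we use the fact that with positive probability they carry almost no potential. Fix amplitudes with $|m_N|\le Q$. There are $k\le Q/\eta^2$ marked columns, each with $\sigma_v\le b\sqrt Q$, and we may assume $k\ge1$. For $0<\epsilon<1$, let $\mathcal A$ be the event that $\|\sigma_vZ_v(\ell\,\cdot)\|\le\epsilon\Theta$ for every marked $v$. A centred Gaussian measure on $\BB$ charges every ball around $0$. So by (\ref{Z1}), for large $N$, $\PP(\mathcal A)\ge q$ for some $q>0$ that depends on $\epsilon,\eta,Q$ but not on $\delta$.

On $\mathcal A$ the marked columns, smoothed or not, contribute a potential of absolute value at most
\[
2k\epsilon\Theta+f\max_{v\ \rm marked}|\phi_v|_\infty,\qquad f=2kd\epsilon\Theta/\ell .
\]
Removing them therefore changes $F_N$, or $F_N^\delta$, by at most $2k\epsilon\Theta+T\log(2kd)+\sum_J|\Phi(J)|$. Here $J$ runs over the $2kd$ forces $\pm f$ on one marked coordinate. The function $\Phi$ belongs to the corresponding system with amplitudes $\sigma^\eta$, and is independent of $\mathcal A$. In both systems $|(CJ)_w|\le fN=2kd\epsilon\ell$. By (\ref{Phi}),
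\[
\E\big[|X(\sigma)-X(\sigma^\eta)|\ \big|\ \mathcal A\big]\le K'\epsilon^H+o(1),
\]
where $K'$ depends also on $\eta$ and $Q$. Use (\ref{cond}) and the Cauchy-Schwarz inequality for both $\sigma$ and $\sigma^\eta$. This gives
\[
|c(\sigma)-c(\sigma^\eta)|\le K'\delta^Hq^{-1/2}+K'\epsilon^H+o(1).
\]
Let $N\to\infty$, then $\delta\to0$, then $\epsilon\to0$. Since $|m_N|$ is tight, $c(\sigma)-c(\sigma^\eta)$ tends to zero in probability in the iterated limit, for each $\eta$. Together with (\ref{cond}) and (\ref{small}), and letting $\eta\to0$, this proves (\ref{key}).

{\it We now deduce (i) and (ii).} The quantity $\tn\cdot$ obeys the triangle inequality and is continuous under convergence in law. By (\ref{finite}) and (\ref{key}), $\tn{\cF^\delta(0)-\cF^{\delta'}(0)}\to0$ as $\delta,\delta'\to0$. Summing the differences along a fast subsequence shows that $\cF^\delta(0)$, suitably centred, converges in probability.

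Fix the centrings by $\E\arctan(\cF^\delta(0)-c^\delta)=0$ and $\E\arctan((F_N-c_N)/\Theta)=0$. This notion of centre is continuous under convergence in law. Hence (i) holds for $h=0$, and (\ref{key}) shows that
\[
\frac{F_N(h)-c_N}{\Theta}-\Big(\frac{F_N^\delta(h)}\Theta-c^\delta\Big)
\]
tends to zero in probability for $h=0$, as $N\to\infty$ and then $\delta\to0$. By stationarity of increments, the law of this difference does not depend on $h$. Neither does the law of $\cF^\delta(h)-\cF^{\delta'}(h)$. With (\ref{finite}) this gives (i) and (ii) for all $h$. The same stationarity gives
\be\label{stat}
\cF(h)-\cU^0(h)\overset{\rm law}=\cF(0),\qquad\cF(h+\cdot)-\cF(h)\overset{\rm law}=\cF(\cdot)-\cF(0).
\ee

{\it For (iii),} let $h$ be $\psi_k$ times a coordinate vector. Let $\hat\phi$ be the corresponding Fourier coefficient, and $\omega_N=N^2\lambda_k\to\omega=\pi^2|k|^2$. By (\ref{shear}), adding $t\omega_N\Theta\hat\phi$ to the potential raises $F_N/\Theta$ by
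\[
\tfrac12\omega_Nt^2+\big(F_N(th)-F_N\big)/\Theta .
\]
This function of $t$ is convex, and hence so is its limit $\frac12\omega t^2+\cF(th)-\cF(0)$. The limit is differentiable outside a countable set. By (\ref{stat}) and Fubini's theorem, it is almost surely differentiable at $0$. As in Lemma 4, it follows that $\hat\phi$ converges to $\omega^{-1}\partial_t\cF(th)|_{t=0}$, jointly with everything else.

For $D=1$, let $\tau=|v-w|/N$. Apply (\ref{Phi}) to opposite forces of size $f=\ell\tau^{p/2}/|v-w|$ on one coordinate of $\phi_v$ and $\phi_w$. Then $|CJ|\le f|v-w|$ everywhere, and $J\cdot CJ\le f^2|v-w|$. Under the Gibbs measure, that coordinate of $\phi_v-\phi_w$ exceeds $(|\Phi(J)|+Ty)/f$ with probability at most $e^{-y}$. Since $1/f\le\ell\tau^{p/2}$, we get
\[
\E\big[\langle|\phi_v-\phi_w|^2\rangle\mid\sigma\big]\le K(1+|m_N|)\,\ell^2\tau^p .
\]
As $p>1$, Kolmogorov's criterion gives tightness of the paths. Their Fourier coefficients identify the limit.

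{\it For (iv),} note that given $m$, the process $t\mapsto\cU^0(th)$ is a nonzero multiple of a fractional Brownian motion. If $\cF(0)$ were constant, (\ref{stat}) would make $\frac12\omega t^2+\cU^0(th)$ convex, which it is not.

Also by (\ref{stat}), $t^{-H}\cF(th)$ has a nonconstant limit in law as $t\to\infty$. This rules out that $\cF(th)-\cF(0)$, for integer $t$, is a random linear function plus a deterministic one. But it would be of that form if $\cF$ were Gaussian, since its second differences are bounded below and would be deterministic. It would also be of that form if the limit of $\hat\phi$ were constant, since then $\partial_t\cF(th)$ would be deterministic by (\ref{stat}). This completes the proof of Theorem 5. \epf

The limiting distribution of the heavy-tailed polymer has a power-law tail. Its index is smaller than $\mu$, because the polymer stretches to exploit a strong column. A shift of the same origin was predicted for {\sc iid} disorder in \cite{GLBR}. Put
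\[
\alpha=\frac\mu p=\frac{\mu(2-H)}2,\qquad Y=\max_x\big(B(x)-|x|^2/2\big).
\]
The variable $Y$ is positive and has all moments. By scaling, $\max_x(aB(x)-|x|^2/2g)$ has the law of $a^pg^{p-1}Y$.

\stm{Theorem 6}{In case (S), as $s\to\infty$,
\be
\PP(\cF(0)>s)\sim s^{-\alpha}\ \E[Y^\alpha]\int_0^1\big(u(1-u)\big)^{\mu H/2}du .
\ee}

\pf Fix $\eta,\epsilon>0$. All limits are taken with $N\to\infty$ first and $s\to\infty$ second. Let $a_0=\eta s^{1/p}$, and remove the columns with $\sigma_v>a_0b$. Call $F'$ and $m'$ the resulting free energy and amplitude measure.

Smooth all columns at radius $\ell(1+|m'|)^{p/4}$, and then replace $C_N$ by $0$. Proposition 2 and (\ref{Z2}) give $\Var(F'\mid\sigma)\le K(1+|m'|)^p\Theta^2$. For independent $\xi_v\ge0$ and $1\le p\le2$ one has $\E(\sum\xi_v)^p\le(\sum\E\xi_v)^p+\sum\E\xi_v^p$. Hence $\E(1+|m'|)^p\le Ka_0^{2p-\mu}$. Lemma 3 and the Efron-Stein inequality bound the variance of the conditional mean by the same order. Thus $\Var F'\le Ka_0^{2p-\mu}\Theta^2$.

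With probability at least $1/2$ we have $F'=F_N$ and $|F_N-c_N|\le K\Theta$. So the same bound holds for $\E(F'-c_N)^2$, and
\[
\PP\big(|F'-c_N|>\epsilon s\Theta\big)\le K\epsilon^{-2}\eta^{2p-\mu}s^{-\alpha}.
\]

Two or more columns are removed with probability $o(s^{-\alpha})$. Exactly one is removed with probability $(1+o(1))a_0^{-\mu}$. Its position $v=Nu$ is then uniform, and its amplitude is $ab$ with $a/a_0$ asymptotically Pareto of index $\mu$. Apply Lemma 4 with $\Theta'=a_0^p\Theta$, $\ell'=a_0^{p/2}\ell$ and $g=(C_N)_{vv}/N=u(1-u)$. Its hypothesis follows from (\ref{Phi}), since the conditional standard deviation of $\Phi/\Theta'$ is $O(|m'|^{1/2}/a_0)$. So $(F_N-F')/\Theta'$ has asymptotically the law of $(a/a_0)^pg^{p-1}Y$.

Up to an error $K\epsilon^{-2}\eta^{2p-\mu}$, the limit points of $s^\alpha\PP(\cF(0)>s)$ therefore lie between the two values of
\[
\int_0^1du\int_\eta^\infty\mu a^{-1-\mu}\,\PP\big(a^p(u(1-u))^{p-1}Y>1\pm2\epsilon\big)\,da .
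\]
Let $\eta\to0$ and then $\epsilon\to0$. \epf

We turn finally to $D=3$, where $\mu_c>2$. As for the top eigenvalue, extreme events take over while the variance of the disorder is still finite. Let $g_0$ be the Green function of the Laplacian of $\mathbb Z^3$ at the origin.

\stm{Theorem 7}{Let $D=3$, $\E\sigma^2=1$ and $\PP(\sigma>s)\sim As^{-\mu}$, with $A>0$ and $2<\mu\le\mu_c$. Let $\mathcal S$ be the centred $\alpha$-stable variable with only positive jumps whose L\'evy measure gives mass $Ag_0^{\mu H/2}\,\E[Y^\alpha]\,x^{-\alpha}$ to $(x,\infty)$. For suitable constants $c_N$,
\be
\frac{F_N-c_N}{N^{3/\alpha}}\ \longrightarrow\ \begin{cases}\mathcal S,&\mu<\mu_c,\\ \cF(0)+\mathcal S,&\mu=\mu_c,\end{cases}
\ee
in law. Here $\cF(0)$ is the limit of case (G), and is independent of $\mathcal S$.}

\pf Note that $1<\alpha<2$. Keep the scales of case (G), and put $\Theta'=N^{3/\alpha}$. Then $\Theta'=\Theta$ if $\mu=\mu_c$, and $\Theta=o(\Theta')$ otherwise. Mark and remove the columns with $\sigma_v>\eta N^{3/\mu}$. Call $F'$ and $F'^\delta$ the resulting full and truncated free energies. The remaining amplitudes have $\sum_v\E\iota_v^2\le K\eta^{2p-\mu}\Theta'^2$. So (\ref{star}) gives
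\be\label{rest}
\sd\big[(F'-F'^\delta)/\Theta'\big]\le K\delta^H+K\eta^{p-\mu/2}+o(1).
\ee
Their measure $m_N$ still tends to Lebesgue measure. Hence $F'^\delta/\Theta\to\cF^\delta(0)$ in law, also conditionally on the marked columns and their potentials.

The marked amplitudes, divided by $N^{3/\mu}$, converge to a Poisson process $(a_i)$ of intensity $A\mu a^{-1-\mu}da$ on $(\eta,\infty)$. Their positions are uniform. We use the standard facts that $(C_N)_{vw}\le K/(1+|v-w|)$, and that $(C_N)_{vv}\to g_0$ as the distance from $v$ to the boundary diverges. The restriction of $C_N$ to the marked columns thus tends to $g_0$ times the identity.

Take $\ell'=\sqrt{\Theta'}$. For a force of order $\Theta'/\ell'$ on a fixed number of marked columns, the variance bound in (\ref{Phi}) has mean
\[
O\big(N^3+\Theta'^HN^{3-2H}\big)=o(\Theta'^2),
\]
because $\Theta'^{2-H}\ge\Theta^{2-H}=N^{3-H}$. Lemma 4 and (\ref{Z1}) now give
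\[
(F_N-F')/\Theta'\to\sum_{a_i>\eta}a_i^p\,g_0^{p-1}Y_i,
\]
with independent copies $Y_i$ of $Y$. This limit is independent of the limit of $F'^\delta/\Theta$. As $\eta\to0$ the centred sum converges to $\mathcal S$. Letting $\delta,\eta\to0$ in (\ref{rest}) and using Theorem 5(i) ends the proof. \epf

Like the marginal law of \cite{BBP}, the limit at $\mu=\mu_c$ depends on the tail amplitude $A$. For the top eigenvalue, the collective and extreme contributions compete through a maximum. Here they add, because the manifold can reach a strong column by a local deformation.

Let us be precise about the relation with the polymer questions of \cite{BBP}. Our columns share a random scale, as in \cite{BBAP}, but the potential along a column is long-range and the path is elastic. The model is therefore not the exponential last passage model of that paper. The conjecture for {\sc iid} site energies with $2<\mu<5$ is not settled here either. In that problem the polymer selects the heavy-tailed variables it meets, and their law is not log-concave, so Lemma 1 does not apply. The condition $H>0$ is also essential to the argument, since it makes the bound (\ref{A}) for short wavelengths small compared with $\Theta^2$. We have not treated $\mu=2$, nor $\mu<2$ when $D\ge2$.

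In summary, for harmonic manifolds of dimension at most three in long-range Gaussian disorder, the free energy and the Fourier modes of the shape converge to a renormalised variational problem. The limit does not depend on the temperature or on the covariance at short distances, and it is unchanged by column amplitudes with $\mu>\mu_c$. For the polymer with $\mu<2$, it is replaced by a family of laws with tail index $\mu(2-H)/2$. In three dimensions it is replaced by a stable law for $2<\mu<\mu_c$, and the two laws are convolved at $\mu=\mu_c$.

\end{document}
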